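\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\reg}{\textsc{kr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Paragraph}[1]{\paragraph*{\sffamily\bfseries #1:}}

\title{Kernel Regression Without a Density Threshold:\\ Exact Search over the Reals with Exponent $1/\sqrt d$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Coresets speed up kernel regression, but only at queries of high density or on domains that are few bandwidths across. Without these restrictions the problem contains exact nearest neighbor classification. For $n$ points in $\R^d$, the classical methods for exact search save a factor of only $n^{\Theta(1/d)}$ over brute force.

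We raise the saving to $n^{\Omega(1/\sqrt d)}$ for \emph{arbitrary real inputs}, with no assumption on density, spread, bandwidth or precision. The bound holds for kernel regression with worst-case error, exact nearest neighbors, halfspace emptiness and Euclidean minimum spanning trees. It follows from a covering theorem for positive low-rank matrices, in which we show that the exponent $1/\sqrt d$ is optimal.
\end{abstract}

\section{Introduction}

Kernel regression~\cite{Nad,Wat} predicts a value at a query point by averaging the data with weights that decay with distance. Each prediction reads the whole data set. Zheng and Phillips~\cite{ZP} asked how to avoid this cost while keeping a worst-case guarantee. They built coresets that are accurate wherever the kernel density exceeds a threshold $\rho$, with size depending on $\rho$ and, for their best methods, on the diameter $\Delta$ of the data in bandwidths. They doubted that the guarantee could cover all queries. We study how fast a query can be answered when neither $\rho$ nor $\Delta$ may enter the bound.

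\subsection{Basic Definitions}

The input $P$ consists of $n$ points $p=(p_x,p_y)\in\R^d\times\R$. For a query $q\in\R^d$ and a bandwidth $\sigma>0$,
\[
\reg_P(q,\sigma)=\frac{\sum_{p\in P}e^{-|p_x-q|^2/\sigma^2}p_y}{\sum_{p\in P}e^{-|p_x-q|^2/\sigma^2}} .
\]
We allow error $\eps M$, where $M=\max_{p,p'}|p_y-p'_y|$. Algorithms run on a real RAM that can sample Gumbel variables. The dimension is fixed and $O(\cdot)$ may depend on it. The constants $c$, $C_0$ and $C_1$ are absolute.

Our main tool concerns a matrix $S$ with positive entries and rank at most $D$. We write $S(p,u)=\ip pu$ with rows $p\in\cP$ and columns $u\in\cU$ represented by vectors in $\R^D$. Rows and columns carry positive probability weights $\mu$ and $\nu$. A \emph{block} is a set $R=A\times B$, and its \emph{measure} is $m(R)=\mu(A)\nu(B)$. A block is
\begin{itemize}
\item \emph{$t$-small} if its entries are at most $t$;
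\item \emph{$L$-simple} if $f_pg_u\le S(p,u)\le Lf_pg_u$ on it, for some positive numbers $f_p,g_u$;
\item \emph{$t$-settled} if it is $2t$-small, or is $2$-simple with all entries at least $t$.
\end{itemize}

\subsection{Beyond Coresets}

As $\sigma\to0$, the regression value tends to the value at the nearest data point. So no small summary serves all queries, and we need a data structure. Such a structure performs exact nearest neighbor classification. Since $\Delta$ is unrestricted, it must do so at every precision.

\subsection{Our Approach}

We reduce regression to deciding whether a halfspace is empty. For empty halfspaces, the matrix of slacks between points and halfspaces is positive and has low rank. A simple block of this matrix can be certified in constant time. We therefore want to cover the matrix by large simple blocks.

We do this by induction on the rank. Suppose there is a hard instance, and let $j$ be the codimension of the set of rows that nearly touch a typical column. Positivity forces the rows to lie near a small number of $j$-dimensional subspaces. This in turn lets us lower the rank by $j$ while paying only $O(j/b)$ in a parameter $b$, where $1/b$ is the exponent saved. The recurrence $b_D\le b_{D-j}+O(j/b_D)$ gives $b_D=O(\sqrt D)$.

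The main difficulty is that the entries may span arbitrarily many orders of magnitude. We cannot round to a fine grid or spend a constant amount of work per scale. Instead we pass to a limit instance, which supplies its own scales, and charge all work to decreases in measure.

\subsection{Our Results}

Fix $0<\alpha\le1/2$.

\begin{theorem}\label{thm:kr}
For every $P$ and $\eps\ge1/n$, one can build in time and space $O(n^{1+\alpha}\eps^{-2}\log n)$ a data structure with the following property. With probability at least $1-1/n$, simultaneously for all $q\in\R^d$ and $\sigma>0$, it returns $\reg_P(q,\sigma)$ within $\eps M$ in time $O(n^{1-c\alpha/\sqrt d}\eps^{-2})$.
\end{theorem}

\begin{theorem}\label{thm:nn}
Any $n$ points in $\R^d$ can be preprocessed in time and space $O(n^{1+\alpha})$ so that halfspace emptiness, extreme point, and exact nearest and furthest neighbor queries take time $O(n^{1-c\alpha/\sqrt d})$. Answers are always correct, and the time bound holds for all queries with probability $1-n^{-5}$.
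\end{theorem}

\begin{theorem}\label{thm:cover}
Let $b=C_0\sqrt D$. For every $t>0$, every positive weighted matrix with rank at most $D$ and $N\ge2$ entries can be covered by $t$-settled blocks with
\[
\sum_R m(R)^{1-1/b}=O(\log N).
\]
The implied constant depends only on $D$. The statement is false for $b=o(\sqrt D)$.
\end{theorem}

\begin{corollary}\label{cor:apps}
Bichromatic closest pair, diameter and Euclidean minimum spanning tree for $n$ points in $\R^d$ can be solved in expected time $O(n^{2-c/\sqrt d})$. For fixed $s$, any $n$ vertices and $n$ facets of a $d$-polytope whose incidence graph has no $K_{s,s}$ have $O(n^{2-c/\sqrt d})$ incidences.
\end{corollary}

These results are asymptotic. The constant $c$ is small, so they improve on earlier bounds only for large $d$. The hidden constants come from a compactness argument and are not explicit. Optimality is proved for Theorem~\ref{thm:cover}, not for algorithms in general.

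\subsection{Related Work}

Agarwal, Edelsbrunner, Schwarzkopf and Welzl~\cite{AESW} solved bichromatic closest pair and minimum spanning tree in time about $n^{2-2/(\lceil d/2\rceil+1)}$. Matou\v{s}ek's shallow partition trees~\cite{Mat2} lead to nearest neighbor queries in time about $n^{1-(1+\alpha)/\lceil d/2\rceil}$ with space $n^{1+\alpha}$. We know of no published bound for real inputs whose saving in the exponent exceeds $O(1/d)$. Under SETH, the offline pair problems need time $n^{2-o(1)}$ in superconstant dimension~\cite{SXY}.

Gaussian kernel regression is a form of softmax attention. Attention coresets grow exponentially with the query norm~\cite{LAK}. In fixed dimension, Gupta et al.~\cite{GHSXY} answer $n$ attention queries in time about $n^{2-1/d}$, and Huang and Chen~\cite{HC} reach the classical bounds for maximum inner product. These are high-precision algorithms. Theorem~\ref{thm:kr} has a better exponent but pays $\eps^{-2}$, so it gains when $\eps\ge n^{-c'/\sqrt d}$ for a small $c'$. Sampling from a softmax by perturbed inner product search is due to Mussmann and Ermon~\cite{ME}.

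The square root of the rank governs the size of zero blocks in Boolean matrices~\cite{Lov}, and in nonnegative matrices with small average and no entries in $(0,1)$~\cite{HMST}. Those results control the magnitudes of the entries, which we cannot do. Trading measure for rank goes back to Babai, Frankl and Simon~\cite{BFS}. Lemma~\ref{lem:flat} was suggested by the fact that points of a convex surface with large normal cones form a low-dimensional set~\cite{AK}. Our lower bound uses the known device of squaring a point--hyperplane incidence problem~\cite{Eri,Wil}.

\section{Search Methods}\label{sec:methods}

The data structure has three layers.

\Paragraph{Random races}
Give each $p\in P$ an independent standard Gumbel variable $G_p$. The \emph{winner} for $(q,\sigma)$ minimizes $|p_x-q|^2/\sigma^2-G_p$, with ties broken by index. Finding it is an extreme point query on the points $(p_x,|p_x|^2,G_p)\in\R^{d+2}$. We store $O(\eps^{-2}\log n)$ independent races and return the average value of the winners.

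\Paragraph{Records}
To minimize a linear function, order the points randomly and build an emptiness structure on every dyadic interval of the order. Starting from the first point, repeatedly find the next point with a strictly smaller value. Each step takes $O(\log n)$ emptiness queries. A symbolic infinitesimal handles the strict inequality.

\Paragraph{Emptiness trees}
Append a coordinate $1$ to each point, so that the points lie in $\R^D$ and a query asks whether $\ip pu>0$ for all $p$. Fix a large constant $r$. A node divides its points into $O(r)$ classes enclosed in simplices, by the partition theorem stated below, and picks one representative per class. The \emph{type} of $u$ is the set of classes on whose simplex $u$ is not everywhere positive. A type is \emph{admissible} if it arises from some $u$ that is positive on all representatives.

Each child $i$ is a union of classes. It holds a fraction $\mu_i$ of the node's points and carries a number $\nu_i\in(0,1]$. Each admissible type $z$ has a set $I(z)$ of children that together contain the classes in $z$. With $a=1/(2C_0\sqrt D)$ we require
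\begin{equation}\label{eq:node}
\sum_i\mu_i\nu_i\le\tfrac12,\qquad \sum_{i\in I(z)}\mu_i(\mu_i\nu_i)^{-a}\le1\quad\text{for all admissible }z.
\end{equation}
Such children exist by Lemma~\ref{lem:node}, and are found by a search of constant size. The \emph{weight} of a node is the product of $\mu_i\nu_i$ along its path from the root. Nodes of weight at most $n^{-\alpha}$ are leaves.

A query stops if it is nonpositive on a representative. Otherwise it computes its type $z$ and visits the children in $I(z)$. At a leaf it scans all points.

\section{Analysis}

We first derive the algorithmic results from Theorem~\ref{thm:cover}, and then prove that theorem.

\Paragraph{Structural results}
A halfspace \emph{splits} a set if it contains some but not all of it. We use three published theorems.
\begin{itemize}
\item \emph{Cuttings}~\cite{CF}. Given finitely many points in $\R^k$, halfspaces of total weight $1$, and $r\ge1$, the points can be divided into $O(r^k)$ parts, each split by halfspaces of weight at most $1/r$.
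\item \emph{Partitions}~\cite{Mat1}. Any $n\ge r$ points in $\R^k$ can be divided into $O(r)$ classes of size $O(n/r)$, enclosed in relatively open simplices, so that every hyperplane crosses $O(r^{1-1/k})$ simplices. This takes linear time for constant $r$. For weighted points, there are $O(r)$ classes such that every halfspace splits classes of relative weight $O(r^{-1/k})$.
\item \emph{Isotropic position}~\cite{Bar,For}. If every proper subspace of $\R^D$ has weight less than $1/D$, then after a linear map and rescaling to unit length, $\mathbb E\ip px^2=|x|^2/D$ for all $x$.
\end{itemize}
Every finite set in $\R^D$ contains a \emph{good basis}: at most $D$ vectors that express all the others with coefficients in $[-1,1]$. A basis of maximum volume will do. This has three consequences.
\begin{itemize}
\item[(B1)] By symmetry, a random vector fails to be such a combination of at most $D$ out of $N$ independent copies with probability at most $D/(N+1)$.
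\item[(B2)] By rounding coordinates, an $O(t)$-small block can be cut into $O(1)$ blocks whose entries vary by at most $t$. So an $O(1)$-simple block can be cut into $O(1)$ blocks that are $(1+\frac1{2D})$-simple.
\item[(B3)] A set that is not within distance $t$ of a $(k-1)$-dimensional subspace contains $k$ vectors with least singular value $\Omega(t)$. To see this, project onto the $k$ longest axes of the John ellipsoid of its symmetric hull.
\end{itemize}

\begin{lemma}\label{lem:pos}
Suppose a positive block is $\tau$-small and every row (or every column) has an entry at least $\lambda\tau$. If the block is entrywise within $t$ of a matrix of rank at most $D'\ge1$, then it is within $O(t/\lambda)$ of a positive such matrix.
\end{lemma}
\begin{proof}
If $t>\lambda\tau/(2D)$, use a constant matrix. Otherwise take a good basis of the columns. Its sum is at least $\lambda\tau$ in every row. So the sum $g$ of the corresponding columns of the approximation has entries between $\lambda\tau/2$ and $2D\tau$. Add $2tg/(\lambda\tau)$ to every column of the approximation.
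\end{proof}

\subsection{Accuracy and Cost of the Search}

\begin{lemma}\label{lem:node}
For a large enough constant $r$, children satisfying \eqref{eq:node} exist.
\end{lemma}
\begin{proof}
There are $r^{O(1)}$ admissible types. Take any nonempty set of them, with uniform weights and one witness $u$ for each. Take the representatives as rows, weighted by class size. Theorem~\ref{thm:cover} with tiny $t$, followed by (B2), gives a cover by $(1+\frac1{2D})$-simple blocks with $\sum m^{1-2a}=O(\log r)$.

Consider one block $A\times B$. Divide each row by $f_p$ and fix $p_0\in A$. The differences $p-p_0$ lie in the parallelotope of a good basis, and every $u\in B$ is at least $g_u/2$ on its translate by $p_0$. The cone over this translate is defined by $O(1)$ hyperplanes. Let $A'\subseteq A$ be the classes whose simplex is crossed by one of them. The other simplices of $A$ lie in the cone, so their classes belong to no type in $B$.

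Thus the blocks $A'\times B$ cover every pair consisting of a class and a type that contains it. Each has measure $O(r^{-1/D})$, so $\sum m^{1-a}=O(r^{-a/D}\log r)$. Make each nonempty $A'$ a child, with $\nu_i=\nu(B)$. The average over types of the second sum in \eqref{eq:node} equals $\sum m^{1-a}$, so at least half of the types satisfy that inequality. Repeat on the other types. After $O(\log r)$ repetitions all are served, and the first sum is $o(1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nn}]
A point with $\ip pu\le0$ lies in a class of the type of $u$, so emptiness queries are correct. By \eqref{eq:node} the node weights sum to at most $2$. Hence there are $O(n^\alpha)$ nodes, and the construction costs $O(n^{1+\alpha})$. If a visited leaf has $n_v$ points and weight $w_v$, then \eqref{eq:node} gives $\sum_v n_vw_v^{-a}\le n$ by induction. So a query scans at most $n^{1-a\alpha}$ points.

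Linear functions induce $n^{O(1)}$ orderings of the points. For each, the number of records is dominated by a sum of independent Bernoulli variables with means $1/i$. By a Chernoff bound, all orderings have $O(\log n)$ records with probability $1-n^{-5}$. Neighbor queries are extreme point queries on the points $(p,|p|^2)$. Decreasing $c$ absorbs the logarithms.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:kr}]
A point wins a race with probability proportional to its kernel weight, so the winner's value has mean $\reg_P(q,\sigma)$. For any $N$ races, the winners are determined by the signs of at most $Nn^2$ linear forms in $d+2$ query parameters. There are therefore $(Nn)^{O(1)}$ possible lists of winners. Symmetrization and Hoeffding's inequality give error at most $\eps M$ for all $(q,\sigma)$, with probability $1-n^{-2}$, once $N=O(\eps^{-2}\log n)$. Apply Theorem~\ref{thm:nn} to each race.
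\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:apps}]
The first two problems take $n$ queries. A phase of Bor\r{u}vka's algorithm takes $O(\log n)$ batches of nearest neighbor queries, two for each bit of the component labels. For incidences, add $t/2$ to the slack matrix, with $t$ tiny. The $t$-settled blocks that contain a zero of the slack matrix are zero blocks, and so have measure at most $s/n$. Their total measure is $O(n^{-1/b}\log n)$.
\end{proof}

\subsection{Spread Measures}

Put $\theta=1-1/b$ and let $0<\delta\le1$. A probability measure $\pi$ on the entries is \emph{$(b,\delta)$-spread} if every family of disjoint blocks satisfies
\[
\sum_R\pi(R)^{1+\delta}m(R)^{-\theta\delta}\le1.
\]
This condition becomes stronger as $b$ grows. We call $\pi(R)$ the \emph{mass} of $R$. By H\"older's inequality, $N$ disjoint blocks of total measure $\beta$ have mass at most
\begin{equation}\label{eq:spread}
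\Big(\sum_R m(R)^\theta\Big)^{\delta/2}\le\big(N^{1/b}\beta^\theta\big)^{\delta/2}.
\end{equation}

\begin{theorem}\label{thm:spread}
For all $D$ and $\delta$ there is $c_{D,\delta}>0$ such that the following holds. If $S$ is positive of rank at most $D$, $\pi$ is $(C_0\sqrt D,\delta)$-spread, and $t>0$, then some $t$-settled block has mass at least $c_{D,\delta}$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:cover} from Theorem~\ref{thm:spread}]
Let $\pi$ be uniform on the entries not yet covered. On a block maximizing $\pi(R)/m(R)^\theta$, the normalized measures satisfy $\pi\le m^\theta$ on all sub-blocks, so $\pi$ is $(b,1)$-spread there. We obtain a settled block $R'$ with $\pi(R')\ge c_{D,1}\,m(R')^\theta$. Add it to the cover and repeat. The successive values $\pi(R')$ sum to at most $1+\ln N$.

For the lower bound, take rows $x$ and columns $y$ in $\{1,\dots,n\}^\ell$. Some value $z$ is taken by $\ip xy$ on at least a $1/(\ell n^2)$ fraction of the pairs. The matrix $(\ip xy-z)^2+\frac14$ has rank at most $\binom{\ell+2}2$. Let $t=\frac12$. A settled block containing an entry $\frac14$ has $\ip xy=z$ throughout. The affine hulls of its two sides then have orthogonal directions, so its measure is at most $n^{-\ell}$. Thus $\sum m^\theta\ge n^{\ell/b-2}/\ell$, which forces $b\ge\ell/2$.
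\end{proof}

\Paragraph{The limit instance}
The rest of this section proves Theorem~\ref{thm:spread}. Let $D$ be the least rank at which it fails, for some $\delta$, and let $b=C_0\sqrt D$. Take a sequence of instances in which the largest mass of a settled block tends to zero, and form its ultraproduct.

Sets are internal, and measures are the associated Loeb measures~\cite{Loeb}. Every measurable set agrees with an internal set up to a null set. A set of rows, columns or entries is \emph{large} if it has positive measure. By \eqref{eq:spread}, a block of positive mass is large. Entries and thresholds may be infinitesimal, whereas $X$, $I$ and all implied constants are ordinary real numbers. \emph{Simple} means $L$-simple for some finite $L$. A measure is \emph{carried} by a kind of block if finitely many such blocks cover all but arbitrarily little of it.

\begin{lemma}\label{lem:basic}
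(a) Simple blocks have mass zero. (b) If $A\times B$ and $A^c\times B^c$ together have mass $1$, then one of them has measure $1$. In particular, large sets of rows or columns have positive mass.
\end{lemma}
\begin{proof}
(a) By (B2) assume the block is $2$-simple. Sort its rows by $f_p$ into $O(N)$ intervals, each a singleton or of measure at most $1/N$. For each interval, the columns with $f_pg_u\le t$ throughout form a settled block, as do those with $f_pg_u\ge t$ throughout. Each column is left over for at most one interval, which is not a singleton. So we are left with $O(N)$ disjoint blocks of total measure at most $1/N$. Apply \eqref{eq:spread} and let $N\to\infty$.

(b) The two measures satisfy $m_1^\theta+m_2^\theta\ge1$ by \eqref{eq:spread}, and $\sqrt{m_1}+\sqrt{m_2}\le1$ by Cauchy--Schwarz. Now use $\theta>1/2$.
\end{proof}

In particular $D\ge2$. From now on we use only spreadness and Lemma~\ref{lem:basic}, so we may rescale rows and columns and reuse the letter $t$.

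An \emph{$X$-family} is a union of at most $e^{\delta X}$ \emph{layers}, each consisting of at most $e^{bX}$ disjoint blocks. We always take $X$ sufficiently large, and call a mass $e^{-\Omega(X)}$ \emph{minor}.

\begin{lemma}\label{lem:clean}
Fix an $X$-family.
\begin{itemize}
\item[(a)] Choose $O(1)$ sub-blocks of each block, with total measure $O(e^{-8X})$ in each layer. Their union has minor mass.
\item[(b)] Let $Z$ have rank at most $D$, with $|Z|\le t$ on the family outside a set of measure $e^{-16X}$. Then the blocks can be shrunk, losing minor mass, so that $|Z|\le Dt$ on them.
\end{itemize}
\end{lemma}
\begin{proof}
(a) By \eqref{eq:spread} each layer contributes $O(e^{-3\delta X})$.

(b) Suppose a fraction $\beta$ of a block is bad. Sample $\lceil\beta^{-1/2}\rceil$ of its columns. Keep the rows that have no bad sampled entry, and the columns expressed by the sample as in (B1). Then $|Z|\le Dt$ on what is kept, and in expectation an $O(\sqrt\beta)$ fraction is lost. By Cauchy--Schwarz each layer loses measure $O(e^{-8X})$. Apply (a).
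\end{proof}

The next lemma is our only use of the induction hypothesis.

\begin{lemma}\label{lem:harvest}
Let $1\le r<D$, $t>0$ and $I\le brX/(16D)$. Suppose each of at most $e^I$ disjoint blocks is equipped with a positive matrix $S^*$ of rank at most $D-r$. Then their union is covered, up to minor mass, by an $X$-family of sub-blocks that are $t$-settled for $S^*$.
\end{lemma}
\begin{proof}
Put $b'=b(1-\frac r{2D})\ge C_0\sqrt{D-r}$, $\theta'=1-1/b'$ and $y=\delta rX/(4D)$. Let $\pi'$ be the part of $\pi$ still to be covered, and suppose its mass is at least $e^{-y/8}$. For a disjoint family define
\[
\Psi=\sum_R\pi'(R)^{1+\delta/2}m(R)^{-\theta'\delta/2}.
\]
By H\"older's inequality the given blocks have $\Psi\ge e^{-y/4}e^{-\delta I/b}\ge e^{-y/2}$. Choose a disjoint family of sub-blocks that maximizes $\Psi$. On each of its blocks, the normalized $\pi'$ is $(b',\delta/2)$-spread. By induction we may pass to settled sub-blocks and keep $\Psi=\Omega(e^{-y/2})$.

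Cauchy--Schwarz and the spreadness of $\pi$ show that any subfamily $\mathcal F$ contributes at most
\[
\pi'\big(\textstyle\bigcup\mathcal F\big)^{1/2}\cdot\max_{R\in\mathcal F}m(R)^{(\theta-\theta')\delta/2}.
\]
Since $\theta-\theta'\ge r/(2Db)$, the blocks of measure below $e^{-bX}$ contribute at most $e^{-y}$. The remaining blocks form a layer of $\pi'$-mass at least $e^{-2y}$. Add this layer and repeat. The process ends after at most $e^{2y}\le e^{\delta X}$ layers.
\end{proof}

\begin{corollary}\label{cor:reach}
If a block is within $t$ of a positive matrix of rank less than $D$, then its mass is carried by $5t$-small blocks.
\end{corollary}
\begin{proof}
A block that is $2t$-settled for the approximation is either $5t$-small or simple for $S$.
\end{proof}

\subsection{The Scales of the Limit Instance}

Apply Corollary~\ref{cor:reach} with $5t$ below the least entry. It shows that no large set of rows lies in a hyperplane. So we may assume that the rows are unit vectors in isotropic position and that the columns are unit vectors. Define
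\[
\cT=\{t\in(0,1]: \{S\le t\}\text{ is large}\}.
\]

\begin{lemma}\label{lem:scales}
If $t\in\cT$ or $t$ is not infinitesimal, then $\pi$ is carried by $t^2$-small blocks. Hence $t^2\in\cT$.
\end{lemma}
\begin{proof}
If $t$ is not infinitesimal, use (B2) and Lemma~\ref{lem:basic}(a). Otherwise $t=e^{-s}$ with $s$ infinite. Let $w(A)$ be the inradius of $\conv(\pm A)$, so $A$ is within $w(A)$ of a hyperplane. Call a large set \emph{firm} if, for some finite $N$, all its large subsets have $w\ge e^{-Ns}$. Let $\cP_f$ and $\cU_f$ be the essential unions of the firm sets. For every $N$, almost every vector outside these unions lies in a large set with $w<e^{-Ns}$.

Suppose $\cU_f$ is null. By isotropy every column has an entry at least $D^{-1/2}$, so Lemma~\ref{lem:pos} and Corollary~\ref{cor:reach} finish the proof. We now assume $\cU_f$ is large and derive a contradiction.

Let $B$ be a firm set of columns. Every row has an entry at least $w(B)$ in $B$. By the same two results, the mass of $\cP_f^c\times B$ is carried by $e^{-Ns}$-small blocks for every $N$. A large such block contradicts firmness, so this mass is zero. The same holds with the sides exchanged. By Lemma~\ref{lem:basic}(b), both $\cP_f$ and $\cU_f$ have full measure.

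Fix a real $\eta>0$. Call a large set $A$ \emph{stable} if $\conv(\pm A')\supseteq e^{-2\eta s}\conv(\pm A)$ for all large $A'\subseteq A$. Every firm set has a stable subset: choose one whose hull has volume within a factor $e^{\eta s}$ of the least among large subsets. So, up to null sets, both sides can be partitioned into countably many stable sets.

Let $A$ and $B$ be stable sets of rows and columns with $\pi(A\times B)>0$, and let $\tau$ be the largest entry of $A\times B$. Write $h_A(x)=\max_{p\in A}|\ip px|$, and let $\|\cdot\|_B$ be the norm with unit ball $\conv(\pm B)$. We claim that
\begin{equation}\label{eq:dual}
e^{-8\eta s}\tau\|x\|_B\le h_A(x)\le\tau\|x\|_B\qquad\text{for all }x.
\end{equation}
The upper bound is clear. Suppose the lower bound fails at some $x$ with $\|x\|_B=1$. Choose a functional $\ell$ with $\ell(x)=1$ and $|\ell|\le1$ on $B$. Replacing $u$ by $u-\ell(u)x$ lowers the rank and changes the entries by at most $e^{-8\eta s}\tau$. By stability, almost every column of the block has an entry at least $e^{-3\eta s}\tau$. Lemma~\ref{lem:pos} and Corollary~\ref{cor:reach} then give a large $O(e^{-5\eta s}\tau)$-small sub-block. But by stability every large sub-block has an entry at least $e^{-4\eta s}\tau$. This proves \eqref{eq:dual}.

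Since $t\in\cT$, some column $x$ has $\ip px\le e^{-s}$ on a large set of rows. Let $\phi(p)$ be the standard part of $-s^{-1}\ln\ip px$. Then $\phi\ge1$ on a large set, and by isotropy $\phi=0$ on a large set. Stability gives $\ip px=e^{O(\eta s)}h_A(x)$ for almost every $p\in A$. As the maximum of $h_A$ over unit vectors is $1$, \eqref{eq:dual} gives
\[
h_A(x)=e^{O(\eta s)}\,\|x\|_B\big/\max_{|x'|=1}\|x'\|_B .
\]
Thus, $\pi$-almost everywhere, $\phi(p)$ is within $O(\eta)$ of a function of $u$. Letting $\eta\to0$, it equals a function of $u$. The event $\{\phi\ge1\}$ now contradicts Lemma~\ref{lem:basic}(b).
\end{proof}

So $\cT$ is closed under products and halving. The $1/i$-quantiles of $S$, for $i=1,2,\dots$, lie in $\cT$ and eventually fall below any given member. It follows that
\begin{equation}\label{eq:vanish}
\inf_{t\in\cT}m\{S\le t\}=0 .
\end{equation}
We no longer need isotropy, so rows and columns again play symmetric roles.

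\subsection{Dimensions and Groups}\label{sec:setup}

\Paragraph{The codimension $j$}
Let $j$ be the largest integer with the following property, on at least one of the two sides: there is $\eta>0$ such that, for every $t\in\cT$, some assignment $u\mapsto E_u$ of subspaces of codimension $j$ has $\pi\{\dist(p,E_u)\le t\}\ge2\eta$. Taking $E_u=u^\perp$ shows $j\ge1$, and clearly $j<D$. Transposing if necessary, assume the property holds as written. The set of $t$ for which an assignment exists is internal. So by overspill one assignment works at a threshold $t^*$ smaller than every member of $\cT$.

\Paragraph{Local dimension}
When $t$ is infinitesimal, the columns need not have a finite $t$-net. We use the following substitute. Let $\cU_{k,t}$ be the essential union of the large column sets lying within $t$ of a $k$-dimensional subspace. Let $k(u)$ be the least $k$ such that $u\in\cU_{k,t}$ along a sequence of $t$ decreasing through $\cT$. For $\zeta\in\cT$ put
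\[
V_k=\{u:k(u)=k\}\setminus\cU_{k-1,\sqrt\zeta}.
\]
For small $\zeta$, these sets contain all but arbitrarily little mass. They have two properties. For every $t\in\cT$, $V_k$ is almost covered by large sets within $t$ of $k$-dimensional subspaces. By (B3), every large subset of $V_k$ contains $k$ columns with least singular value $\Omega(\sqrt\zeta)$, which we call a \emph{frame}.

If $V_k$ is large, then $k\le j$. Indeed, cover half of the mass of $\cP\times V_k$ by finitely many $t$-small blocks. Take the common refinement of their column sets, and a frame in each large part. Let $E_u$ be the orthogonal complement of the frame in the part of $u$. Then $\dist(p,E_u)=O(t/\sqrt\zeta)$ for the covered pairs.

\Paragraph{Fixed data}
Let $\gamma=\gamma(D)$ be the constant of Lemma~\ref{lem:flat} below, and let $\pi_p$ be the conditional law of the column given the row $p$. Choose $\zeta\in\cT$ small, with $\zeta\le\gamma$, and put $\xi=\zeta^{12}$. Cover all but a little mass by finitely many disjoint \emph{groups}. Each group $G$ lies in some $V_k$ and is within $\zeta^{13}$ of a $k$-dimensional subspace $J_G$. It is \emph{narrow} if $k\le b/8$ and \emph{wide} otherwise.

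Apply the partition theorem, with a large finite $r$, to the projection of each narrow group onto $J_G$. Call the classes \emph{cells}. A wide group is a single cell. We claim that the rows with the following properties have positive mass.
\begin{itemize}
\item[(P1)] $\pi_p\{\dist(p,E_u)\le t^*\}\ge\eta$, and $p$ has an entry at least $\zeta$.
\item[(P2)] Every subspace $E$ of codimension $j+1$ has $\pi_p\{\dist(u,E)\le2\zeta\}\le\gamma/4$.
\item[(P3)] For any choice of a halfspace in $J_G$ for each narrow $G$, the cells whose projections are split have $\pi_p$-mass at most $\gamma/4$.
\end{itemize}
The first condition in (P1) holds on mass at least $\eta$. The second condition and (P2) fail on arbitrarily little mass when $\zeta$ is small, by \eqref{eq:vanish} and the maximality of $j$. For (P3), give each row its worst halfspaces. The split pairs form $O(r)$ disjoint blocks, one per cell, of total measure $O(r^{-8/b})$. By \eqref{eq:spread} their mass tends to zero as $r\to\infty$.

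We will later choose an integer $h$ that depends only on $D$ and the number of cells. Up to a little mass, cut each group into finitely many \emph{pieces}, each within $\xi^{2h+1}$ of a subspace of dimension at most $j$. Now keep only the narrow groups or only the wide ones, and let $\cU_0$ be the union of their pieces. For one of these two choices, there is a set $\cP_0$ of positive mass whose rows satisfy (P1)--(P3) and $\pi_p(\cU_0)\ge0.4$. All these data stay fixed, and implied constants may depend on them.

\subsection{Lowering the Rank}

The following finite lemma, proved in Appendix~\ref{app}, is where positivity yields its gain.

\begin{lemma}\label{lem:flat}
For every $D$ there is $\gamma>0$ such that the following holds. Let $j\ge1$, $\zeta\le\gamma$ and $\xi=\zeta^{12}$. Let weighted columns of norm at most $1$ be divided into groups, and the groups into cells. Suppose each group $G$ has a subspace $J_G$, and each $u\in G$ equals $\iota_uy_u$. Here $y_u\in J_G$, $|y_u|\le1$, the linear map $\iota_u:J_G\to\R^D$ is within $\xi$ of the inclusion, and
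\begin{equation}\label{eq:frame}
|\iota_u^Tp|\le S(p,u)/\zeta\qquad\text{for all rows }p.
\end{equation}
Let $\omega$ be a probability distribution on the cells. Assume that for every $(j+1)$-dimensional $V$, the groups for which the projection $V\to J_G$ has norm at most $\zeta$ have $\omega$-weight at most $\gamma$.
\begin{itemize}
\item[(a)] Suppose $S(p,u)\le4Dt_p$ on $A\times B$, and the groups meeting $B$ have weight greater than $\gamma$. Then there is a subspace of dimension $j$ within $\zeta^{-3}t_p$ of every $p\in A$.
\item[(b)] Suppose also that for any choice of a halfspace in each $J_G$, the cells $Y$ for which $\{y_u:u\in Y\}$ is split have weight at most $\gamma$. Let $X\ge1/\gamma$, and let $A$ be a weighted set of rows with $\nu\{u\in Y:S(p,u)\le T\}\ge e^{-X}$ for all $p\in A$ and all cells $Y$ of positive weight. Then an $e^{-600jX}$ fraction of $A$ lies within $T/\xi$ of a subspace of dimension $j$.
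\end{itemize}
\end{lemma}

A set $\Lambda\subseteq\cP_0\times\cU_0$ is \emph{$(T,X)$-controlled} if it is covered by an $X$-family of $T$-small blocks, where $T\in\cT$. To \emph{trim} $\Lambda$ is to discard minor mass, and to delete every row as soon as $\pi_p(\Lambda)<1/4$.

\Paragraph{Preparing a controlled set}
Call a cell $Y$ \emph{dense} for $p$ if the columns $u\in Y$ for which $(p,u)$ lies in the family have measure at least $e^{-8X}$. By Lemma~\ref{lem:clean}(a), we may trim $\Lambda$ so that all its pairs lie in dense cells. Sort its rows into $O(1)$ classes according to their sets of dense cells. For each class, choose a row $p$ and let $\omega$ be $\pi_p$ conditioned on the dense cells. Then $\omega\le4\pi_p$.

Take the common refinement of the cells and the column sets of the family. In each large part choose a frame $u_1,\dots,u_k$, and replace every column of the part by the average $\tilde u$ of the frame. Let $\iota_{\tilde u}$ send the projection of $u_i$ on $J_G$ to $u_i$. This map is within $O(\zeta^{12.5})$ of the inclusion. Positivity gives $S(p,u_i)\le kS(p,\tilde u)$, and hence \eqref{eq:frame}. Blocks of the family remain $T$-small, and averaging within a cell creates no new splits. So by (P2) and (P3), the averaged columns satisfy Lemma~\ref{lem:flat}(a). If the groups are narrow, they also satisfy part (b) with $9X$ in place of $X$. We use these columns only to locate rows near subspaces.

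\begin{lemma}\label{lem:halve}
After trimming, a $(T,X)$-controlled set is $(T/\xi^2,X/2)$-controlled. If $D\le2j+1$, it is $(T,X/2)$-controlled.
\end{lemma}
\begin{proof}
Put $t=T$ if $D\le2j+1$, and $t=T/\xi$ otherwise. Let $L$ be a large constant depending on $D$. Up to minor mass, we will give each row $p$ of $\Lambda$ a substitute $p^*\in\cP_0$ with two properties.
\begin{itemize}
\item[(i)] For some $1\le r<D$, the rows fall into at most $e^I$ sets with $I\le C_1rX/b$. In each set, the substitutes are within $\zeta t$ of a subspace of codimension $r$.
\item[(ii)] Outside a set of entries of measure $e^{-16X}$, $S(p,u)\le t$ implies $S(p^*,u)\le3t$, and $S(p^*,u)\le Lt$ implies $S(p,u)\le(L+2)t$.
\end{itemize}

Suppose first that $D>2j+1$ and the groups are wide. Take $p^*=p$ and $r=\lceil b/8\rceil$. By \eqref{eq:frame}, the rows with $S(p,\tilde u)\le T$ are within $2T/\zeta\le\zeta t$ of a subspace of codimension $r$. Each row has this property with probability at least $e^{-9X}$ for a random column. So $e^{10X}$ columns cover the rows up to minor mass, and $10X\le80rX/b$.

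In the remaining cases, we first cover the rows within distance $t$ by subspaces of dimension at most $3j$. If $D\le2j+1$, use $\R^D$ itself. Otherwise the groups are narrow. Applying Lemma~\ref{lem:flat}(b) repeatedly in each class, with rows weighted by mass, covers all but minor mass by $O(Xe^{5400jX})$ subspaces.

Let $\bar p$ be the projection of $p$ on its subspace. In each subspace take a cutting for the halfspaces $\ip{\bar p}u\le2t$ and $\ip{\bar p}u\le(L+1)t$, so that each part is split by columns of measure at most $e^{-16X}$. There are $N\le e^{5500jX}$ parts $A_1,\dots,A_N$ in all. Any choice of $p^*$ in the part of $p$ satisfies (ii).

Say that $u$ \emph{meets} a part if some row of the part is within $t^*$ of $E_u$. Put $r=j$ and $I=16500jX/b$. As long as some column meets unused parts of total measure at least $e^{-I}$, take those parts as one set in (i). In each of them, use a row close to $E_u$ as the substitute. This happens at most $e^I$ times. For each part $A_i$ left over, let $B_i$ be the set of columns that meet it. The disjoint blocks $A_i\times B_i$ have total measure at most $e^{-I}$, so their mass is minor by \eqref{eq:spread}. By (P1) they hold at least an $\eta$ fraction of the mass of the leftover rows, which is therefore minor too.

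We now use (i) and (ii). The matrix $Z(p,u)=S(p^*,u)$ has rank at most $D$. By (ii) and Lemma~\ref{lem:clean}(b), we may trim $\Lambda$ so that $Z\le3Dt$ on it. By (i), (P1) and Lemma~\ref{lem:pos}, on each of the $e^I$ row sets $Z$ is within $O(t)$ of a positive matrix $S^*$ of rank at most $D-r$.

Choose $C_0$ so that $C_0^2\ge64C_1$. Then $I\le br(X/4)/(16D)$, so Lemma~\ref{lem:harvest} applies with $X/4$. Use it with a threshold $O(t)$ that exceeds $S^*$ on $\Lambda$, and keep the blocks that meet $\Lambda$. These blocks are $O(t)$-small for $S^*$, so $Z\le Lt$ on them. By (ii) and Lemma~\ref{lem:clean}(b) again, they can be shrunk to be $O(t)$-small for $S$. Finally, cut each into $O(1)$ blocks by (B2) and discard the simple ones. What remains is an $(X/2)$-family of $t$-small blocks.
\end{proof}

When $D>2j+1$ this step loses some depth. The next lemma recovers it.

\begin{lemma}\label{lem:deepen}
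Let $D>2j+1$. After trimming, a $(T,X)$-controlled set is $(\xi^{2h}T,KX)$-controlled, where $K$ depends only on $D$ and the number of cells.
\end{lemma}
\begin{proof}
Let $\ell$ be the number of cells. For a class of rows, draw one averaged column for each of its dense cells. Each row is at most $T$ on all of these with probability at least $e^{-9\ell X}$. By Lemma~\ref{lem:flat}(a), the rows for which this happens are within $\zeta^{-3}T$ of a subspace of dimension $j$. So, up to minor mass, the rows fall into $e^{10\ell X}$ such sets.

Pair each set with each piece, and let $\bar p$ and $\bar u$ be the projections on the two subspaces. The matrix $\ip{\bar p}u+\ip{p-\bar p}{\bar u}$ has rank at most $2j$. It differs from $S$ by $\ip{p-\bar p}{u-\bar u}$, which is at most $\tau=\zeta^{-3}\xi^{2h+1}T$ in absolute value. Adding $\tau$ makes it positive, with rank at most $2j+1<D$. Apply Lemma~\ref{lem:harvest} with $r=1$, $I=11\ell X$, threshold $4\tau$, and $KX$ in place of $X$, where $K=176D\ell$. The resulting blocks are either simple or $10\tau$-small for $S$.
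\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:spread}]
Choose $h$ with $2^h\ge2K$. If $D\le2j+1$, a \emph{cycle} is one application of Lemma~\ref{lem:halve}. Otherwise it is Lemma~\ref{lem:deepen} followed by $h$ applications of Lemma~\ref{lem:halve}. In both cases a cycle turns $(T,X)$-control into $(T,X/2)$-control. No constant in these lemmas depends on $T$.

Let $\beta>0$ be the mass of $\cP_0$, and take any $T\in\cT$. By Lemma~\ref{lem:scales}, for some finite $X$ there is a $(T,X)$-controlled set $\Lambda$ of mass at least $\beta/6$ whose rows all have $\pi_p(\Lambda)\ge1/3$. Run cycles until $X\le X_0$. The minor losses sum to $e^{-\Omega(X_0)}$. A deleted row has already lost at least $1/12$ of its conditional mass, so deletions cost at most three times as much. Hence, for a large $X_0$ independent of $T$, mass at least $\beta/12$ survives.

This mass is covered by at most $e^{(b+\delta)X_0}$ blocks, all $T$-small. By \eqref{eq:spread}, one of them has measure bounded below independently of $T$. This contradicts \eqref{eq:vanish}.
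\end{proof}

\section{Conclusion}

Kernel regression can be answered at every point and every bandwidth with a saving of $n^{\Omega(1/\sqrt d)}$, whatever the coordinates are. The same holds for the exact search problems that it contains, and the covering theorem behind both has the optimal exponent. Explicit constants remain open. It would also be useful to make the blocks of Theorem~\ref{thm:cover} disjoint, since sums over disjoint blocks could replace the factor $\eps^{-2}$ by a power of $\log(1/\eps)$.

\appendix
\section{Flattening Rows with Many Small Entries}\label{app}

We prove Lemma~\ref{lem:flat}. Implied constants here depend only on $D$. Fix a large integer $x_0=x_0(D)$, put $\beta=e^{-x_0}/2$, and let $\gamma<(\beta/2)^{4D+1}/2$. Write $Z_p(t)=\{u:S(p,u)\le t\}$. A set of rows is \emph{flat at precisions $(t_p)$} if one subspace of dimension $j$ is within $t_p$ of each of its rows $p$. Condition \eqref{eq:frame} is homogeneous, so we may rescale rows.

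\Paragraph{Proof of part (a)}
Rescale so that $t_p=1$, and take the least ellipsoid containing $\pm A$. Suppose it has $j+1$ semi-axes longer than $\zeta^{-3}$, spanning $V$. For $u\in B$ and unit $v\in V$, John's theorem and \eqref{eq:frame} give $|\iota_u^Tv|=O(\zeta^2)$. So the projection $V\to J_G$ has norm at most $\zeta$ for every group meeting $B$, contrary to the assumption. Hence $A$ is within $\zeta^{-3}$ of the span of the $j$ longest axes.

\Paragraph{Flattening at constant density}
We next prove the following statement.
\begin{quote}
$(*)$ Let $\kappa$ be a measure on columns that gives each cell at most its $\omega$-weight. If $\kappa(Z_p(t_p))\ge\beta$ for all $p\in A$, then a $\beta/4$ fraction of $A$ is flat at precisions $\zeta^{-3}t_p$.
\end{quote}
Rescale so that $t_p=1$, and call $p$ and $u$ adjacent if $S(p,u)\le1$. The columns adjacent to at least a $\beta/2$ fraction of $A$ have $\kappa$-measure at least $\beta/2$. Fix such a column and draw $4D$ random rows. They are all adjacent to it with probability at least $(\beta/2)^{4D}$. Given this, by (B1), with probability at least $1/2$ they express a $\beta/4$ fraction of $A$ with coefficients in $[-1,1]$. So one tuple succeeds for a set $B$ with $\kappa(B)>\gamma$. The rows that it expresses are at most $4D$ on $B$. Apply part (a).

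\Paragraph{Live columns and levels}
For part (b), we shrink $A$ in rounds. For each cell we maintain a set $N_Y\subseteq Y$ that contains $Y\cap Z_p(T)$ for every remaining row. Initially $N_Y=Y$. The potential
\[
\Phi=\sum_Y\omega(Y)\ln\frac1{\nu(N_Y)}
\]
stays between $0$ and $X$. During a round, let $\lambda_Y$ be $\nu$ conditioned on $N_Y$. For $t\ge T$, the \emph{level} $x_p(t)$ is the least integer $x\ge0$ such that the cells with $\lambda_Y(Z_p(t))\ge e^{-x}$ have weight at least $3/4$. Levels are at most $X+1$, and they grow as $t$ decreases.

\Paragraph{Improving the precision}
The key step is the following.
\begin{quote}
$(**)$ Suppose $A$ is flat at precisions $(\tau_p)$, with $\xi\tau_p\ge T$ and $x_p(\xi\tau_p)=x>x_0$ for all $p\in A$. Then an $e^{-5jx}$ fraction of $A$ is flat at precisions $\sqrt\xi\,\tau_p$.
\end{quote}
Rescale so that $\tau_p=1$, and let $\bar p$ be the projection on the subspace. Put $z_u(p)=\iota_u^Tp$ and $\epsilon=\xi/\zeta$. Then $\ip{z_u(p)}{y_u}=S(p,u)\ge0$, and $|z_u(p)|\le\epsilon$ for $u\in Z_p(\xi)$. For $u,u'$ in the same group, $z_u(p)-z_{u'}(p)$ is within $2\xi$ of $z_u(\bar p)-z_{u'}(\bar p)$.

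Draw a group from $\omega$, and then two cells $Y_0,Y$ independently from $\omega$ conditioned on that group. Draw $u_0\sim\lambda_{Y_0}$ and $u,u'\sim\lambda_Y$. A row \emph{passes the test} if
\[
\|z_u(\bar p)-z_{u_0}(\bar p)\|_\infty\le3\epsilon
\qquad\text{and}\qquad
\ip{z_{u'}(\bar p)-z_u(\bar p)}{y_{u'}}\ge-2\epsilon .
\]
The test involves $O(1)$ halfspaces in the $j$-dimensional variable $\bar p$. Take a cutting into $O(e^{3jx})$ parts such that two rows in a part disagree on the test with probability at most $e^{-3x}/100$. Fix a row $p$ in the heaviest part, and let $p'$ be any row of that part.

Call a cell \emph{good} for a row $p$ if $\lambda_Y(Z_p(\xi))\ge e^{-x}$. The cells good for both $p$ and $p'$ have weight at least $1/2$. By Jensen's inequality, $Y_0$ and $Y$ are both of this kind with probability at least $1/4$. In that event, redraw $u_0$ and $u$ conditioned on $Z_p(\xi)$, and $u'$ conditioned on $Z_{p'}(\xi)$. This multiplies probabilities by at most $e^{3x}$.

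Now $p$ passes the test, because $|z_u(p)|,|z_{u_0}(p)|\le\epsilon$ and $S(p,u')\ge0$. So $p'$ passes too, except with probability $1/100$. Put $v=z_{u_0}(p')$. Since $|z_{u'}(p')|\le\epsilon$, passing implies
\[
z_u(p')=v+O(\epsilon)\qquad\text{and}\qquad\ip v{y_{u'}}\le L\epsilon
\]
for a constant $L$. Given the group, $v$ is independent of $Y$. So the halfspace $\ip vy\le L\epsilon$ splits $Y$ with probability at most $\gamma$. If it does not, then $\ip v{y_u}\le L\epsilon$, and hence $S(p',u)=O(\epsilon)\le\xi/\zeta^2$.

Let $\kappa$ give each cell good for $p$ its weight $\omega(Y)$, distributed as $\lambda_Y$ conditioned on $Z_p(\xi)$. We have shown that $\kappa(Z_{p'}(\xi/\zeta^2))\ge1/5$ for every $p'$ in the part. By $(*)$, a $\beta/4$ fraction of the part is flat at precision $\xi\zeta^{-5}\le\sqrt\xi$. This proves $(**)$.

\Paragraph{One round}
Let $t_p$ be the least $t\ge T$ with $x_p(t)\le x_0$, and write $t_{p,i}=\xi^{i/2}t_p$. By $(*)$ with $\kappa=\sum_Y\omega(Y)\lambda_Y$, we may pass to a $\beta/4$ fraction of the rows that is flat at precisions $t_{p,-1}$.

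Before step $i=1,2,\dots$, the rows are flat at precisions $t_{p,i-2}$. If at least half of them have $t_{p,i}<T$, then those rows are flat at precision $T/\xi$, and the whole process stops. Otherwise keep the other rows. Their levels $x_p(t_{p,i})$ exceed $x_0$, and some value $x_i$ is shared by a $2^{-x_i}$ fraction of them. Keep these rows and apply $(**)$. Step $i$ retains an $e^{-6jx_i}$ fraction, which is flat at precisions $t_{p,i-1}$.

The sequence $x_i$ is nondecreasing. End the steps as soon as $x_{l+2}\le2x_l$ for some $l\ge1$. Up to that point the sequence doubles every two steps, so $\sum_{i\le l+2}x_i\le8x_l$.

We now update the live columns. Rescale so that $t_{p,l}=1$. The rows are then flat at precision $\sqrt\xi$, and the threshold $T$ becomes at most $\xi$. Take a cutting for the halfspaces $\ip{\bar p}u\le1/2$, with $u\sim\sum_Y\omega(Y)\lambda_Y$, in which each part is split with probability at most $e^{-2x_l}$. Keep the heaviest of its $O(e^{2jx_l})$ parts. Restrict each $N_Y$ to the columns whose halfspace contains some row of this part. This preserves the invariant.

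Fix a row $p$ of the part. Every surviving column either splits the part or lies in $Z_p(1)$. By the definition of level, the cells with $\lambda_Y(Z_p(1))<e^{1-x_l}$ have weight more than $1/4$. By Markov's inequality, $\nu(N_Y)$ therefore shrinks by a factor at least $e^{x_l-2}$ on cells of weight at least $1/5$. So $\Phi$ grows by at least $x_l/10$, while the round retains an $e^{-53jx_l}$ fraction of the rows.

Since $\Phi\le X$, the completed rounds together retain an $e^{-530jX}$ fraction. In the final round the levels sum to at most $4(X+1)$, so it retains an $e^{-70jX}$ fraction. This proves part (b). \qed

\end{document}
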